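# A short proof of the Charnes–Cooper optimality conditions for non-smooth semivectorial bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Yahyaoui, El Idrissi, Kalmoun and Lafhim derived a multiplier rule for semivectorial bilevel programs with locally Lipschitz data. They assume regularity, Aubin, calmness and inner continuity properties, together with either partial calmness or a weak Mangasarian–Fromovitz condition. We give a short proof that needs no sensitivity analysis of the lower-level value function, which we replace by a Lipschitz minorant touching it at the reference point. Under partial calmness, we require nearby scalarized problems to be solvable and, in the inner semicontinuous variant, we evaluate the lower-level subgradients at the point of inner semicontinuity. Examples show that both provisos are needed. In the Mangasarian–Fromovitz case, we show that the published hypotheses are contradictory, and we prove the rule under consistent ones.

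**Keywords.** Charnes–Cooper scalarization; Exact penalty; Optimality conditions; Partial calmness; Semivectorial bilevel programming.

## 1. Introduction

Semivectorial bilevel programming goes back to Bonnel and Morgan [1]. We consider the optimistic problem

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G_i(x)\le 0\ (i=1,\dots,q),\quad y\in\Phi(x),\tag{SVBOP}$$

where $\Phi(x)$ is the set of efficient solutions of

$$\min_y\ \big(f_1(x,y),\dots,f_s(x,y)\big)\quad\text{s.t.}\quad g_j(x,y)\le 0\ (j=1,\dots,p).\tag{P[x]}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and all functions are locally Lipschitz.

Weakly efficient lower-level solutions were treated by weighted sums in [2]. For efficient solutions, the Charnes–Cooper scalarization was applied to smooth data in [3] and to Lipschitz data in [4]. The main results of [4], Theorems 5.1 and 5.2, give one multiplier rule under a weak Mangasarian–Fromovitz condition and under partial calmness, respectively. Both assume regularity at the two levels, an Aubin property, two calmness properties, and inner semicompactness or semicontinuity of the scalarized solution map.

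The proofs in [4], the only ones we know, follow the scheme of [5, 6]. They estimate the basic and singular subdifferentials of the value function by coderivatives [7] and deduce its Lipschitz continuity from the coderivative criterion. They then compute normal cones by the calmness calculus of [8] and, for the first theorem, invoke a lemma of [9]. The present proof uses none of these results.

- A necessary condition needs only a function that lies below the value function and agrees with it at the reference point. Penalizing the lower-level constraints produces such a function, and it is Lipschitz by construction. The sum, maximum and sign rules for subgradients then give the multiplier rule, in both variants at once.
- This proves [4, Theorem 5.2] with two provisos: nearby scalarized problems have solutions, and in part (b) the point of inner semicontinuity is the one appearing in the conclusion. Without either proviso, the printed statement is false (Example 5.1).
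- The hypotheses of [4, Theorem 5.1] contradict each other, which proves that theorem as printed in a few lines. To give it content, we also prove its conclusion with the Aubin, calmness and inner continuity assumptions replaced by an exact penalty condition. In that version, the Mangasarian–Fromovitz condition is imposed on a Lipschitz extension of the value function constraint.

Several ingredients are known. Exact penalization and the maximum-function proof of the multiplier rule are classical [10, 11]. The limiting argument in Lemma 4.2 is the usual one for marginal functions [6, Theorem 5.1], and the convexification step comes from [5]. Lower-level constraints are moved into the objective in generalized semi-infinite programming [12], and a different substitute for the value function appears in [13]. Our contradiction is a variant of the observation of Ye and Zhu [14] that the value function constraint is always degenerate. The proof of Theorem 5.3 adapts the boundary argument of Henrion and Outrata [15]; see also [8, 9].

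Section 2 lists the tools, and Section 3 states the reformulation and the hypotheses. Section 4 constructs the minorant, and Section 5 derives the optimality conditions.

## 2. Preliminaries

We write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials, $\widehat N$ and $N$ for the corresponding normal cones, and $d(\cdot,M)$ for the distance to $M$. The following facts are standard [16, 17]. For a locally Lipschitz function $h$, the map $\partial h$ has closed graph, is bounded by the local Lipschitz constant, and contains $0$ at local minimizers. For locally Lipschitz $h,h_1,\dots,h_l$,

$$\partial\Big(\sum_i\lambda_ih_i\Big)(a)\subseteq\sum_i\lambda_i\,\partial h_i(a)\qquad(\lambda_i\ge0),\tag{2.1}$$

$$\partial\big(\max_i h_i\big)(a)\subseteq\bigcup_\lambda\ \sum_i\lambda_i\,\partial h_i(a),\tag{2.2}$$

$$\partial(-h)(a)\subseteq-\operatorname{conv}\partial h(a).\tag{2.3}$$

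The union in (2.2) runs over $\lambda\ge 0$ with $\sum_i\lambda_i=1$ and $\lambda_i=0$ whenever $h_i(a)$ is below the maximum. We denote by $\partial_yh(x,y)$ the projection of $\partial h(x,y)$ onto the $y$-space. It contains $\partial[h(x,\cdot)](y)$ [17, Corollary 10.11].

Let $\Pi$ be a set-valued map and $\bar b\in\Pi(\bar a)$. As in [4], we say that $\Pi$

- is *calm* at $(\bar a,\bar b)$ if there is $c$ with $d(b,\Pi(\bar a))\le c\|a-\bar a\|$ for $a$ near $\bar a$ and $b\in\Pi(a)$ near $\bar b$;
- has the *Aubin property* at $(\bar a,\bar b)$ if there is $c$ with $d(b,\Pi(a'))\le c\|a-a'\|$ for $a,a'$ near $\bar a$ and $b\in\Pi(a)$ near $\bar b$;
- is *inner semicontinuous* at $(\bar a,\bar b)$ if $d(\bar b,\Pi(a))\to0$ as $a\to\bar a$;
- is *inner semicompact* at $\bar a$ if, whenever $a_t\to\bar a$ and $\Pi(a_t)\ne\emptyset$, some sequence $b_t\in\Pi(a_t)$ has a convergent subsequence.

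Let $M$ be closed and $\bar a\in M$. If $a_t\in M$, $a_t\to\bar a$ and $(a_t-\bar a)/\|a_t-\bar a\|\to e$, the definition of $\widehat N$ gives

$$\langle v,e\rangle\le0\quad\text{for all }v\in\widehat N(\bar a,M).\tag{2.4}$$

The set $M$ is *semismooth* at $\bar a$ if, for every such sequence, $\langle v_t,e\rangle\to0$ whenever $v_t\in\operatorname{conv}\partial d(\cdot,M)(a_t)$. It is *regular* at $\bar a$ if $N(\bar a,M)=\widehat N(\bar a,M)$.

## 3. Charnes–Cooper scalarization

Write $z=(x,y)$, $\phi=\sum_kf_k$, and

$$\Omega=\{z:\ G_i(x)\le0,\ g_j(z)\le0\ \text{ for all }i,j\}.$$

For $z\in\mathbb R^{n+m}$ and $w\in\mathbb R^m$, define

$$R(z,w)=\max_{k,j}\{0,\ f_k(x,w)-f_k(x,y),\ g_j(x,w)\},\qquad \Xi(z)=\{w:R(z,w)=0\}.$$

The Charnes–Cooper problem minimizes $\phi(x,\cdot)$ over $\Xi(z)$. Let $\upsilon(z)$ be its infimum and $S(z)$ its solution set, and put $\psi=\phi-\upsilon$. A point $z\in\Omega$ has $y\in\Phi(x)$ exactly when no $w\in\Xi(z)$ satisfies $\phi(x,w)<\phi(z)$. Hence (SVBOP) is the problem

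$$\min_z F(z)\quad\text{s.t.}\quad z\in\Omega,\ \ \psi(z)\le0.\tag{3.1}$$

Since $\phi(x,w)\le\phi(z)$ for $w\in\Xi(z)$, we have

$$\psi(z)\ge0\quad\text{whenever }\Xi(z)\ne\emptyset,\text{ in particular on }\Omega.\tag{3.2}$$

From now on, $\bar z=(\bar x,\bar y)$ is a local solution of (3.1). For $w\in\Xi(\bar z)$ we have $\upsilon(\bar z)\le\phi(\bar x,w)\le\phi(\bar z)\le\upsilon(\bar z)$. Therefore

$$\bar y\in\Xi(\bar z)=S(\bar z),\qquad \phi(\bar x,w)=\phi(\bar z)=\upsilon(\bar z)\quad\text{for all }w\in S(\bar z).\tag{3.3}$$

We now list the hypotheses of [4]. The qualification conditions are

$$\Big[0\in\sum_i\zeta_i\partial G_i(\bar x),\ \ \zeta_i\ge0,\ \ \zeta_iG_i(\bar x)=0\Big]\Longrightarrow\zeta=0,\tag{ULR}$$

$$\Big[0\in\sum_j\gamma_j\partial_yg_j(\bar z),\ \ \gamma_j\ge0,\ \ \gamma_jg_j(\bar z)=0\Big]\Longrightarrow\gamma=0,\tag{LLR}$$

$$\partial\psi(\bar z)\cap-\operatorname{bd}N(\bar z,\Omega)=\emptyset.\tag{WMFCQ}$$

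Problem (3.1) is *partially calm* at $\bar z$ [14] if there are $\nu,\varepsilon>0$ such that $F(z)+\nu\psi(z)\ge F(\bar z)$ for all $z\in\Omega$ with $\|z-\bar z\|<\varepsilon$ and $\psi(z)<\varepsilon$.

Finally, let

$$\Psi_{\Upsilon_0}(\mu)=\{(z,w):\ g_j(x,w)\le\mu_j\ \text{ for all }j\},$$

$$\Psi_\Xi(\kappa)=\{(z,w)\in\Psi_{\Upsilon_0}(0):\ f_k(x,w)-f_k(x,y)\le\kappa_k\ \text{ for all }k\}.$$

Call $w\in S(\bar z)$ *stable* if $\Xi$ has the Aubin property at $(\bar z,w)$ and both $\Psi_{\Upsilon_0}$ and $\Psi_\Xi$ are calm at $(0,\bar z,w)$. The two variants in [4] assume, respectively:

**(a)** $S$ is inner semicompact at $\bar z$, and every point of $S(\bar z)$ is stable.

**(b)** $S$ is inner semicontinuous at $(\bar z,\bar w)$, and $\bar w$ is stable.

## 4. A Lipschitz minorant of the Charnes–Cooper value function

For $\rho>0$, put $L(z,w)=\phi(x,w)+\rho R(z,w)$. Consider a bounded selection $\sigma(z)\in S(z)$, defined for $z\in\Omega$ near $\bar z$, and set

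$$\Gamma=\operatorname{cl}\operatorname{gph}\sigma,\qquad W=\{w:(\bar z,w)\in\Gamma\}.$$

The set $W$ is nonempty and compact. Since $R$ vanishes on $\Gamma$, (3.3) gives $W\subseteq S(\bar z)$. We use (a) and (b) only through the following exact penalty condition.

**(E)** There are such a selection $\sigma$ and a number $\rho>0$ with $L(\bar z,w)\ge\phi(\bar z)$ for all $w$ in a neighborhood of $W$.

**Lemma 4.1.** *Suppose that $S(z)\neq\emptyset$ for $z\in\Omega$ near $\bar z$. Then (a) implies (E), and (b) implies (E) with $W=\{\bar w\}$.*

*Proof.* Let $\sigma(z)$ be a point of the closed set $S(z)$ nearest to $\bar y$ in case (a), and nearest to $\bar w$ in case (b). In case (a), inner semicompactness makes $\sigma$ bounded near $\bar z$. In case (b), $\sigma(z)\to\bar w$, so $W=\{\bar w\}$. In both cases every $w_0\in W$ is stable.

Let $b=(z,w)$ be near $(\bar z,w_0)$. Calmness of $\Psi_{\Upsilon_0}$ gives $b'\in\Psi_{\Upsilon_0}(0)$ with $\|b'-b\|=O(R(b))$. As $R$ is locally Lipschitz, $R(b')=O(R(b))$. Calmness of $\Psi_\Xi$ then gives $b''=(z'',w'')\in\operatorname{gph}\Xi$ with $\|b''-b\|=O(R(b))$. By the Aubin property, $d(w'',\Xi(z))=O(\|z-z''\|)$. Thus, for some $c$,

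$$d(w,\Xi(z))\le cR(z,w)\quad\text{for }(z,w)\text{ near }(\bar z,w_0).\tag{4.1}$$

Take $z=\bar z$, and let $\ell$ be a Lipschitz constant of $\phi(\bar x,\cdot)$ near $w_0$. By (3.3), $\phi(\bar x,\cdot)$ equals $\phi(\bar z)$ on $\Xi(\bar z)$, so $\phi(\bar x,w)+\ell cR(\bar z,w)\ge\phi(\bar z)$ for $w$ near $w_0$. Cover $W$ by finitely many such neighborhoods and let $\rho$ be the largest constant. □

**Lemma 4.2.** *Under (E), there is a locally Lipschitz function $V$ such that*

1. *$V\le\upsilon$ on $\Omega$ near $\bar z$, and $V(\bar z)=\phi(\bar z)$;*
2. *for every $u\in\partial V(\bar z)$ there is $w\in W$ with $(u,0)\in\partial L(\bar z,w)$.*

*Proof.* Let $K$ be a compact neighborhood of $W$ on which the inequality in (E) holds, and define

$$\Lambda=L+d(\cdot,\Gamma)^2,\qquad V(z)=\min_{w\in K}\Lambda(z,w).$$

Since $\Lambda$ is Lipschitz on bounded sets, so is $V$.

For $z\in\Omega$ near $\bar z$ we have $\sigma(z)\in K$, because $\sigma$ is bounded and its cluster points at $\bar z$ lie in $W$. Hence $V(z)\le\Lambda(z,\sigma(z))=\upsilon(z)$. By (E) and (3.3), $\Lambda(\bar z,\cdot)\ge\phi(\bar z)$ on $K$, with equality exactly on $W$. This proves (1).

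Let $z_t\to\bar z$ and $u_t\to u$ with $u_t\in\widehat\partial V(z_t)$. Choose $w_t\in K$ attaining $V(z_t)$. Along a subsequence, $w_t\to w$. By continuity $w$ attains $V(\bar z)$, so $w\in W\subseteq\operatorname{int}K$. For large $t$, we therefore have $\Lambda(z,w')\ge V(z)$ for $(z,w')$ near $(z_t,w_t)$, with equality at that point. Thus $(u_t,0)\in\widehat\partial\Lambda(z_t,w_t)$, and in the limit $(u,0)\in\partial\Lambda(\bar z,w)$.

The function $d(\cdot,\Gamma)^2$ is $2\varepsilon$-Lipschitz on the $\varepsilon$-ball about $(\bar z,w)\in\Gamma$, so its only subgradient there is $0$. Now (2.1) gives (2). □

## 5. Necessary optimality conditions

The multiplier rule asserts the existence of $\nu>0$, $\zeta\in\mathbb R^q_+$, $\gamma\in\mathbb R^p_+$ and, for $r=1,\dots,n+m+1$, of $w_r\in S(\bar z)$, $a_r\in\mathbb R^n$, $\delta_r\in\mathbb R^s_+$, $\vartheta_r\in\mathbb R^p_+$ and $\xi_r\ge0$ with $\sum_r\xi_r=1$, such that

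$$\begin{aligned}0\in{}&\partial F(\bar z)+\sum_i\zeta_i\big(\partial G_i(\bar x)\times\{0\}\big)+\sum_j\gamma_j\partial g_j(\bar z)+\nu\sum_k\partial f_k(\bar z)\\&-\nu\sum_r\xi_r\Big((a_r,0)-\sum_k\delta_{r,k}\operatorname{conv}\partial f_k(\bar z)\Big),\end{aligned}\tag{5.1}$$

$$(a_r,0)\in\sum_k\partial f_k(\bar x,w_r)+\sum_k\delta_{r,k}\,\partial f_k(\bar x,w_r)+\sum_j\vartheta_{r,j}\,\partial g_j(\bar x,w_r),\tag{5.2}$$

$$\zeta_iG_i(\bar x)=0,\qquad\gamma_jg_j(\bar z)=0,\qquad\vartheta_{r,j}\,g_j(\bar x,w_r)=0.\tag{5.3}$$

This is the system of [4, Theorems 5.1 and 5.2] in vector form. To recover it, pick an element of each set, and use Carathéodory's theorem to write each element of $\operatorname{conv}\partial f_k(\bar z)$ as a convex combination of $n+m+1$ subgradients. After $a_r$ is substituted from (5.2), the two components of (5.1) and the second component of (5.2) are the three equations of [4].

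**Theorem 5.1.** *Assume (ULR), (LLR), (E) and partial calmness at $\bar z$. Then (5.1)–(5.3) hold with all $w_r\in W$.*

*Proof.* Take $\nu,\varepsilon$ from partial calmness. The inequality $F(z)+\nu\psi(z)\ge F(\bar z)$ also holds for $z\in\Omega$ near $\bar z$ with $\psi(z)\ge\varepsilon$, because $F$ is continuous. Put $\Theta=F+\nu(\phi-V)$. By Lemma 4.2(1),

$$\Theta\ge F+\nu\psi\ge F(\bar z)=\Theta(\bar z)\quad\text{on }\Omega\text{ near }\bar z.$$

Hence $\bar z$ is an unconstrained local minimizer of $\max_{i,j}\{\Theta-\Theta(\bar z),G_i,g_j\}$, with value $0$. By (2.2), there are nonnegative $\lambda,\zeta_i,\gamma_j$ summing to $1$, with $\zeta_iG_i(\bar x)=\gamma_jg_j(\bar z)=0$, such that

$$0\in\lambda\,\partial\Theta(\bar z)+\sum_i\zeta_i\big(\partial G_i(\bar x)\times\{0\}\big)+\sum_j\gamma_j\partial g_j(\bar z).$$

If $\lambda=0$, the $y$-component and (LLR) give $\gamma=0$, and then (ULR) gives $\zeta=0$, which is impossible. So we may rescale to $\lambda=1$.

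By (2.1), (2.3) and Carathéodory's theorem, the subgradient of $\Theta$ used above lies in

$$\partial F(\bar z)+\nu\sum_k\partial f_k(\bar z)-\nu\sum_{r=1}^{n+m+1}\xi_ru_r$$

for some convex weights $\xi_r$ and some $u_r\in\partial V(\bar z)$. Lemma 4.2(2) gives $w_r\in W$ with $(u_r,0)\in\partial L(\bar z,w_r)$.

Expand $\partial L(\bar z,w_r)$ by (2.1)–(2.3), noting that $R(\bar z,w_r)=0$. We obtain $\delta_r,\vartheta_r\ge0$ with $\vartheta_{r,j}g_j(\bar x,w_r)=0$ and, in the variables $(x,y,w)$,

$$(u_r,0)=(a_r,0,b_r)-(\hat u_r,0).$$

Here $(a_r,b_r)$ belongs to the right-hand side of (5.2), and $\hat u_r\in\sum_k\delta_{r,k}\operatorname{conv}\partial f_k(\bar z)$. Thus $b_r=0$ and $u_r=(a_r,0)-\hat u_r$, which gives (5.2) and (5.1). □

The next statement contains Theorems 5.1 and 5.2 of [4] as cases (i) and (ii).

**Theorem 5.2.** *Assume (ULR), (LLR), and either (a) or (b). Suppose that one of the following holds:*

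*(i) $\Omega$ is regular and semismooth at $\bar z$, and (WMFCQ) is satisfied;*

*(ii) problem (3.1) is partially calm at $\bar z$, and $S(z)\neq\emptyset$ for $z\in\Omega$ near $\bar z$.*

*Then (5.1)–(5.3) hold, with all $w_r=\bar w$ under (b). Moreover, case (i) never occurs.*

*Proof.* Case (ii) follows from Lemma 4.1 and Theorem 5.1.

Suppose (i). The Aubin property makes $\Xi(z)$ nonempty on a full neighborhood of $\bar z$. By (3.2), $\bar z$ is then an unconstrained local minimizer of $\psi$, so $0\in\partial\psi(\bar z)$. By (WMFCQ), $0$ is an interior point of the cone $N(\bar z,\Omega)$, which is therefore the whole space. Regularity and (2.4) show that $\bar z$ is isolated in $\Omega$.

Consequently $\max_jg_j(\bar x,y)>0$ for all $y\ne\bar y$ near $\bar y$. By continuity, this maximum has the local minimum value $0$ at $\bar y$. Rule (2.2) gives $\gamma\ge0$, $\gamma\neq0$, with $\gamma_jg_j(\bar z)=0$ and $0\in\sum_j\gamma_j\partial[g_j(\bar x,\cdot)](\bar y)$. This contradicts (LLR). □

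**Remark 5.1.** The results of [4] also follow if $\partial_yg_j$ in (LLR) is read as the smaller set $\partial[g_j(\bar x,\cdot)](\bar y)$. The proof of case (i) already covers this reading. In case (ii), (LLR) can be dropped under (a), and under (b) with $\bar w=\bar y$.

Indeed, $\bar y$ is then stable. With $w=y$, (4.1) shows that $y$ lies within $c\,g^+(z)$ of the feasible set of (P[x]), where $g^+=\max_j\{0,g_j\}$. So, for large $C$, the point $\bar z$ locally minimizes $\Theta+Cg^+$ subject only to $G_i(x)\le0$. Repeat the proof of Theorem 5.1 with this function and these constraints. Then (ULR) gives $\lambda>0$, and (2.2) applied to $g^+$ supplies $\gamma$.

In [4, Theorem 5.2], solvability of nearby problems is not stated, and part (b) is printed with $w_r=\bar y$ although its hypotheses concern $\bar w$. The following example shows that our two provisos cannot be removed.

**Example 5.1.** Let $n=m=s=1$, $F(z)=x$, $G=g\equiv-1$, $\bar z=(0,0)$, and

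$$f(x,y)=\min\{|y|,\ h(y)-|x|\},\qquad\text{where } h(y)=|y-1|\ \text{ or }\ h(y)=e^{-|y|}.$$

In both cases $\operatorname{gph}\Phi$ is closed and $\upsilon(z)=-|x|$. Near $\bar z$ we have $f=|y|$ and $\psi=|x|+|y|$, so $\bar z$ is a partially calm local solution. If all $w_r=0$, the $x$-component of (5.1) reads $0=1$.

- For $h(y)=|y-1|$, we have $1\in S(z)$ for every $z$. Near $(\bar z,1)$, the map $\Xi$ is described by $|w-1|\le|x|+|y|$. Thus (b) holds with $\bar w=1$, but the rule fails with $w_r=\bar y$.
- For $h(y)=e^{-|y|}$, we have $S(z)=\{0\}$ if $x=0$ and $S(z)=\emptyset$ otherwise. Near $(\bar z,0)$, the map $\Xi$ is described by $|w|\le|y|$. Thus (a) holds, but the rule fails.

The contradiction in case (i) came from the Aubin property, which Theorem 5.1 does not need. This allows a version of [4, Theorem 5.1] with consistent hypotheses. It is not used in any proof above.

**Theorem 5.3.** *Assume (ULR), (LLR) and (E), and let $\Omega$ be regular and semismooth at $\bar z$. Suppose that $\psi$ agrees on $\Omega$ near $\bar z$ with a locally Lipschitz function $\tilde\psi$ satisfying $\partial\tilde\psi(\bar z)\cap-\operatorname{bd}N(\bar z,\Omega)=\emptyset$. Then (5.1)–(5.3) hold with all $w_r\in W$.*

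*Proof.* It suffices to find $c>0$ with $\psi(z)\ge c\|z-\bar z\|$ on $\Omega$ near $\bar z$. Since $F$ is locally Lipschitz, this implies partial calmness, and Theorem 5.1 applies.

Otherwise, there are $z_t\to\bar z$ in $\Omega$ with $\psi(z_t)<\|z_t-\bar z\|/t^2$. Let $B$ be a small closed ball about $\bar z$ on which $\tilde\psi$ is $\ell$-Lipschitz, and let $z_t'$ minimize $\tilde\psi+\|\cdot-z_t\|/t$ over $\Omega\cap B$. As $\psi\ge0$ on $\Omega$, we get $\|z_t'-z_t\|\le\|z_t-\bar z\|/t$. Hence $z_t'\to\bar z$, and $z_t'\ne\bar z$ for large $t$.

A constrained minimizer of an $(\ell+1)$-Lipschitz function remains a local minimizer when the constraint is replaced by the penalty $(\ell+1)d(\cdot,\Omega)$ [10, Proposition 2.4.3]. By (2.1), there are therefore $u_t\in\partial\tilde\psi(z_t')$ and $v_t\in(\ell+1)\partial d(\cdot,\Omega)(z_t')$ with $\|u_t+v_t\|\le1/t$.

Along a subsequence, $v_t\to v$ and $(z_t'-\bar z)/\|z_t'-\bar z\|\to e$. Then $-v\in\partial\tilde\psi(\bar z)$. Also $v\in N(\bar z,\Omega)$, since $\partial d(\cdot,\Omega)(\bar z)\subseteq N(\bar z,\Omega)$ [17, Example 8.53]. Semismoothness gives $\langle v,e\rangle=0$, while regularity and (2.4) give $\langle\cdot,e\rangle\le0$ on $N(\bar z,\Omega)$. So $v\in\operatorname{bd}N(\bar z,\Omega)$, a contradiction. □

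**Example 5.2.** Let $n=m=1$, $G=-x$, $g=-y$, $f_1=\min\{x+y,|y-1|\}$, $f_2=x$ and $\bar z=(0,0)$. Then $\Omega=\mathbb R^2_+$ is regular and semismooth, and (ULR) and (LLR) hold. Condition (E) holds with $\sigma\equiv1$.

On $\Omega$ near $\bar z$ we have $\psi=x+y$, so $\bar z$ is a local solution for every $F$. The gradient $(1,1)$ lies in the interior of $-N(\bar z,\Omega)$, and Theorem 5.3 applies. The Aubin property fails here, because $\Xi(0,y)=\emptyset$ for $y<0$.

## 6. Conclusion

For partially calm problems satisfying (ULR) and (LLR), the multiplier rule of [4] requires only a bounded selection of lower-level solutions and an exact lower-level penalty at the reference parameter. The minorant of Lemma 4.2 then takes the place of the sensitivity analysis of the value function. The weak Mangasarian–Fromovitz condition, in the form given in Theorem 5.3, is a sufficient condition for partial calmness and needs no separate multiplier argument.
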